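\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[english]{babel}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\lip}{\operatorname{lip}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\one}{\mathbf{1}}

\title{Stable Optimal Plans in Ergodic Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Let $\Pi$ be the set of probabilities on the product of two full shifts whose two marginals are shift invariant. Lopes and Mengue proved that a generic Lipschitz cost has only one optimal plan in $\Pi$. We ask which plans are \emph{stable}, that is, uniquely optimal for an open set of Lipschitz costs, and whether a generic cost has such a plan.

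In Ergodic Optimization on the full shift the stable measures are the periodic ones, and a generic potential has one. We show that both statements fail for $\Pi$, for every alphabet and in every H\"older class. There is a stable plan whose two marginals are the measure of maximal entropy. Every invariant probability without full support is, up to an arbitrarily small error in total variation, a marginal of a stable plan. Finally, there is an open set of costs on which the optimal marginals are nowhere locally constant.
\end{abstract}

\section{Introduction}

Fix $d\ge 2$ and $0<\theta<1$. Let $\sigma$ be the shift on $\Sigma=\{0,\dots,d-1\}^{\N}$, with the metric $\dist(x,x')=\theta^n$, where $n$ is the length of the longest common prefix of $x$ and $x'$. We take $X=Y=\Sigma$ and use the maximum metric on $X\times Y$. Spaces of Lipschitz functions carry the norm $\|f\|=\sup|f|+\lip(f)$. As $\theta$ is arbitrary, all H\"older classes are included.

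A \emph{plan} is a Borel probability on $X\times Y$ with two $\sigma$-invariant marginals. The plan itself need not be invariant for any map. We write $\Pi$ for the set of plans and, given a cost $c\in\Lip(X\times Y)$,
\[
\alpha(c)=\min_{\pi\in\Pi}\int c\,d\pi .
\]
A plan attaining the minimum is called optimal. This problem was introduced by Lopes and Mengue \cite{LM}. They proved a Kantorovich duality theorem, the existence of Lipschitz dual solutions and the generic uniqueness of the optimal plan. They also approximated optimal plans by plans with periodic marginals. Here we want to know what the unique optimal plan can look like, and how it depends on $c$.

\begin{definition}
A plan is \emph{stable at $c$} if it is the only optimal plan for every cost in a neighborhood of $c$ in $\Lip(X\times Y)$. It is \emph{stable} if it is stable at some cost.
\end{definition}

Which invariant probabilities are marginals of stable plans? Is there a stable plan at a generic cost?

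For functions of one variable, that is, in Ergodic Optimization, both answers are known. Yuan and Hunt \cite{YH} showed that only periodic measures are stable. Following partial results such as \cite{CLT} and \cite{Mo}, Contreras \cite{Co} proved that \emph{for an open and dense set of $g\in\Lip(\Sigma)$ exactly one invariant probability minimizes the integral of $g$, and it is carried by a periodic orbit}. Stable non-periodic measures have recently been found by passing to subshifts which are not of finite type \cite{HJXZ1,HJXZ2}, or to potentials which are only Dini continuous \cite{JLS}. The measures in these examples have zero entropy. For Ergodic Optimization under linear constraints, generic uniqueness is proved in \cite{GM}. We know of no earlier study of stability in $\Pi$.

We keep the full shift and the Lipschitz class, so one may expect that a generic optimal plan is stable and finitely supported. The analogue of the theorem of Contreras, Lopes and Thieullen \cite{CLT} does hold (Proposition \ref{finite}). Our first result shows that the expectation is nevertheless false.

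Denote by $m$ the uniform Bernoulli probability on $\Sigma$. It is preserved by the isometry
\[
J(x_0,x_1,x_2,\dots)=(x_0,\,x_1+1,\,x_2+1,\dots)\pmod d .
\]

\begin{theorem}[\textbf{Maximal entropy}]\label{A}
The plan $(\id,J)_*m$, both of whose marginals are $m$, is the only optimal plan for every cost $c$ in some open ball. Moreover, there is $\kappa>0$ such that, for these costs and for every plan $\pi'$ whose $y$-marginal is carried by at most $n$ points,
\begin{equation}\label{rate}
\int c\,d\pi'-\alpha(c)\ \ge\ \kappa\, n^{-\log(1/\theta)/\log d}.
\end{equation}
\end{theorem}

The zeta-measures of period $n$ in \cite[Section 6]{LM} are convex combinations of such plans $\pi'$, so they also satisfy (\ref{rate}). In Ergodic Optimization, by contrast, the best orbit of period at most $n$ has an error which decays faster than any power of $n$ \cite{BQ}.

Theorem \ref{A} comes from a symmetry of $m$. Our main result says that almost no structure is needed.

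\begin{theorem}[\textbf{Universality}]\label{B}
Let $\nu$ be any $\sigma$-invariant probability whose support is not all of $\Sigma$, and let $\varepsilon>0$. Then there is a stable plan whose $y$-marginal $\nu'$ satisfies
\[
\nu'\ \ge\ (1-\varepsilon)\,\nu .
\]
This plan is carried by the graph of a Lipschitz map.
\end{theorem}

The approximation is thus in total variation. If $\nu$ is ergodic, then $\nu$ itself is an ergodic component of $\nu'$, of weight at least $1-\varepsilon$. In particular there are uncountably many stable plans. One may compare with Jenkinson's theorem \cite{Je} that each ergodic measure is the only optimizer of some continuous function. Here the costs are Lipschitz and fill an open set. The error $\varepsilon$ cannot be removed (Example \ref{irr}). We do not know if the hypothesis on the support can be removed.

Since stable plans are so abundant, a weak form of the theorem of Contreras might survive: a generic cost could still have a stable plan, periodic or not. This is also false.

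\begin{theorem}[\textbf{Persistent instability}]\label{C}
There are an open ball $\mathcal U\subset\Lip(X\times Y)$ and a cylinder $Z\subset Y$ such that, for every $c\in\mathcal U$, the function
\[
s\longmapsto\alpha\big(c+s\one_Z(y)\big)
\]
is strictly concave on the interval where $c+s\one_Z\in\mathcal U$. Hence optimal plans for distinct values of $s$ have distinct $y$-marginals, and no plan is stable at any cost in $\mathcal U$.
\end{theorem}

In Section \ref{crit} we characterize stable plans by a cohomological equation and prove Theorem \ref{A}. In Section \ref{lin} we show that the two invariance conditions together can impose a rather general linear equation on a measure. Theorems \ref{B} and \ref{C} are deduced from this in Sections \ref{univ} and \ref{inst}.

\section{Stable plans: a criterion and first examples}\label{crit}

We use two elementary facts without comment. A Lipschitz function on a subset of a metric space extends to the whole space with the same norm. A map on a compact space which is Lipschitz on each piece of a finite clopen partition is Lipschitz.

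Write $D\varphi=\varphi\circ\sigma-\varphi$. A \emph{dual function} is a function of the form
\[
u(x,y)=a+D\varphi(x)+D\psi(y),\qquad a\in\mathbb R,\quad \varphi,\psi\in\Lip(\Sigma).
\]
Its integral is $a$ for every plan. So if $u\le c$ and some plan is carried by $\{u=c\}$, then the optimal plans are exactly the plans carried by $\{u=c\}$.

Call a closed set $S\subset X\times Y$ \emph{rigid} if every Lipschitz function on $S$ is the restriction of a dual function. Penalizing by the distance to a set is the usual way to obtain stability in Ergodic Optimization \cite{YH,Co}, and in \cite{HJXZ2} it is combined with a cohomological rigidity of Sturmian subshifts. The next proposition follows the same idea.

\begin{proposition}\label{criterion}
I) Suppose that $\pi\in\Pi$ is carried by a rigid set $S$. Then there is $C>0$ such that
\begin{equation}\label{lock}
\Big|\int f\,d\pi'-\int f\,d\pi\Big|\le C\,\|f\|\int\dist(\cdot,S)\,d\pi'
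\end{equation}
for all $\pi'\in\Pi$ and $f\in\Lip(X\times Y)$. If $\|f\|<1/(2C)$, then $\pi$ is the only optimal plan for $\dist(\cdot,S)+f$.

II) Conversely, the support of a stable plan is rigid.
\end{proposition}

\begin{proof}
I) The linear map $(a,\varphi,\psi)\mapsto u|_S$ is bounded and onto $\Lip(S)$. By the open mapping theorem, for each $f$ there is a dual function $u$ with $u=f$ on $S$ and $\lip(f-u)\le C\|f\|$. Then $|f-u|\le C\|f\|\dist(\cdot,S)$ and $\int u\,d\pi'=\int f\,d\pi$, which gives (\ref{lock}). For $c=\dist(\cdot,S)+f$ with $\|f\|<1/(2C)$ we get
\begin{equation}\label{gap}
\int c\,d\pi'-\int c\,d\pi\ \ge\ \frac12\int\dist(\cdot,S)\,d\pi' .
\end{equation}
By (\ref{lock}), the right side vanishes only if $\pi'=\pi$.

II) For every Lipschitz cost $c$ there is a dual function $u\le c$ with constant term $\alpha(c)$. This is proved in \cite[Section 5]{LM} for two symbols, by an argument valid for any $d$ and $\theta$. Hence $c$ agrees with a dual function on the support of any optimal plan. If $\pi$ is stable at $c$, apply this to $c$ and to $c+tf$, with $t>0$ small, and subtract.
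\end{proof}

Only part I) is used below. We also recall a standard fact.

\begin{lemma}\label{P}
On a full shift, let $Pg(z)$ be the average of $g(az)$ over all letters $a$. Every Lipschitz function $g$ with zero mean for the uniform Bernoulli probability can be written as $\chi-P\chi$ with $\chi$ Lipschitz.
\end{lemma}

\begin{proof}
$P$ preserves the mean and $\lip(Pg)\le\theta\lip(g)$. Take $\chi=\sum_{k\ge0}P^kg$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{A}}]
We show that the graph $S$ of $J$ is rigid. Let $\tau$ be the map which adds $1$ modulo $d$ to the first symbol. Then $J^{-1}\sigma J=\tau\sigma$. Parametrize $S$ by $x$ and put $\chi=\psi\circ J$. The dual functions with $a=0$ restrict to the linear space
\[
\mathcal B=\{D\varphi+\chi\circ\tau\circ\sigma-\chi:\ \varphi,\chi\in\Lip(\Sigma)\}.
\]
Taking $\varphi=-\chi\circ\tau$ gives $\chi\circ\tau-\chi\in\mathcal B$ for all $\chi$. Hence $\chi\circ\tau^j-\chi\in\mathcal B$ for all $j$. The average over $0\le j<d$ is $(P\chi)\circ\sigma-\chi$. Subtracting $D(P\chi)$ we get $P\chi-\chi\in\mathcal B$. By Lemma \ref{P} the set $S$ is rigid, and Proposition \ref{criterion} provides the open ball.

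Suppose now that the $y$-marginal of $\pi'$ is carried by a set $F$ of at most $n$ points. Let $f(x,y)=\dist(y,F)$ and $k=\lceil\log_d(2n)\rceil$. At least half of the cylinders of length $k$ miss $F$, so $\int f\,d(\id,J)_*m\ge\theta^k/2$. Also $\int f\,d\pi'=0$ and $\|f\|\le2$. Now (\ref{rate}) follows from (\ref{lock}) and (\ref{gap}).
\end{proof}

\begin{remark}
The proof of rigidity also works for the doubling map of the circle, with $J(x)=\tau(x)=x+\frac12$. So the plan which rotates Lebesgue measure by half a turn is stable.
\end{remark}

\begin{proposition}\label{finite}
Every locally constant cost is a limit, in $\Lip(X\times Y)$, of costs at which a finitely supported plan is stable.
\end{proposition}

\begin{proof}
Let $c$ depend on the first $n$ symbols of $x$ and $y$, and let $\pi_0$ be optimal. The $n$-block frequencies of an invariant probability form a circulation in the de Bruijn graph, which is a sum of cycles. So there are finitely supported invariant probabilities $\mu_1,\nu_1$ with the same $n$-block frequencies as the marginals of $\pi_0$. Summing over the pairs of words of length $n$ charged by $\pi_0$, we get a finitely supported optimal plan
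\[
\sum\pi_0([v]\times[w])\ \mu_1(\cdot\,|[v])\otimes\nu_1(\cdot\,|[w]).
\]

Let $\pi$ be an optimal plan whose support $S$ has the least number of points. If $S$ were not rigid, a nonzero signed measure $\xi$ on $S$ would annihilate all dual functions. It would have total mass zero and invariant marginals. Then $\pi+t\xi\in\Pi$ for small $|t|$, which forces $\int c\,d\xi=0$. Increasing $t$ until an atom vanishes contradicts the choice of $\pi$. So $S$ is rigid, and by Proposition \ref{criterion} the plan $\pi$ is stable at $c+t\dist(\cdot,S)$ for every $t>0$.
\end{proof}

\begin{example}\label{irr}
If $t\in(0,1)$ is irrational, then $t\delta_{0^\infty}+(1-t)\delta_{1^\infty}$ is not the $y$-marginal of a stable plan.
\end{example}

Indeed, suppose that $\pi$ has this $y$-marginal, has $x$-marginal $\mu$, and is stable at $c$. Let $b(x)=\min\{c(x,0^\infty),c(x,1^\infty)\}$, and let $\omega(x)\in\{0^\infty,1^\infty\}$ be a Borel choice of minimizer. For each invariant $\mu'$ the plan $(\id,\omega)_*\mu'$ has cost $\int b\,d\mu'$, while $\int c\,d\pi\ge\int b\,d\mu$. So $\mu$ minimizes the integral of $b$, and $\pi=(\id,\omega)_*\mu$. The same argument for $c(x,y)+g(x)$ shows that $\mu$ minimizes the integral of $b+g$ for all small $g$. By the theorem of Contreras $\mu$ is periodic, and so $t$ is rational.

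\section{Linear equations and Transport}\label{lin}

The idea of this section is the following. An invariant probability on a tower contains many copies of one measure, one on each floor. We send these copies, by different maps, to the floors of a second tower. Invariance of the image is then a linear equation for the measure.

Let $A$ be a nonempty \emph{proper} subset of $\{0,\dots,d-1\}^\ell$. We call its elements letters, regard $A^\N$ as a subset of $\Sigma$, and write $T=\sigma^\ell$. Let $\Omega\subset A^\N$ be closed, with $T\Omega\subset\Omega$, and let $\lambda$ be a $T$-invariant probability on $\Omega$.

\begin{definition}\label{pres}
A \emph{rational presentation} of $\lambda$, with denominator $N\ge1$, is an operator on $\Lip(\Omega)$ of the form
\[
\mathcal Lg=\frac1N\sum_{i=1}^{N'}\one_{U_i}\cdot g\circ F_i ,
\]
with $N$ an integer, $U_i\subset\Omega$ clopen and $F_i:U_i\to\Omega$ Lipschitz, such that the range of $I-\mathcal L$ is $\{g:\int g\,d\lambda=0\}$.
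\end{definition}

Terms may be repeated, so any positive rational coefficients are allowed. The condition on the range holds if and only if $\mathcal L^*\lambda=\lambda$ and the range has codimension at most one.

Put
\[
V=\{0^\infty,1^\infty\}\cup\bigcup_{0\le i<\ell}\sigma^i(A^\N).
\]
This set is closed and $\sigma V\subset V$. Only $O(|A|^{n/\ell})=o(d^n)$ words of length $n$ occur in $V$, so some word $v$ does not occur in it. The next lemma is a standard marker construction.

\begin{lemma}\label{tower}
For every large multiple $L$ of $\ell$ there is a bi-Lipschitz embedding $E:\Omega\to\Sigma$ such that $\sigma^LE=E\sigma^L$, all points of $E(\Omega)$ begin with $00$, and the sets $K_j=\sigma^jE(\Omega)$, $0\le j<L$, are disjoint from each other and from $V$.
\end{lemma}

\begin{proof}
Choose $k$ with $d^{1-1/k}>|A|^{1/\ell}$, and $q>\max\{k,|v|\}$. Consider the words of length $L$ of the form $0^q\,1\,v\,1\,w\,1$, where every $k$-th symbol of $w$ is $1$. There are at least $d^{(1-1/k)(L-q-|v|-3)}$ of them, which exceeds $|A|^{L/\ell}$ for large $L$. Assign distinct such code words to the elements of $A^{L/\ell}$, and let $E$ encode block by block. It is bi-Lipschitz and commutes with $\sigma^L$. In a point of $K_j$ the word $0^q$ occurs, and only at positions congruent to $-j$ modulo $L$. The word $v$ occurs too. This gives the disjointness.
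\end{proof}

We call $K=\bigcup_jK_j$ a \emph{tower} of height $L$, with \emph{floors} $K_j$. It carries the $\sigma$-invariant probability
\[
\mu=\frac1L\sum_{j=0}^{L-1}(\sigma^jE)_*\lambda .
\]
Define a Lipschitz map $p:K\to\Omega$ by $p=E^{-1}\sigma^{L-j}$ on $K_j$. Since $p\,\sigma^jE=\sigma^L$, it sends the restriction of $\mu$ to each floor to $\lambda/L$.

Suppose now that $\lambda$ has a rational presentation. First fix a tower $K'\subset Y$, with embedding $E'$, floors $K'_j$ and height $L'\ge4$. Put $n_*=N'+N(L'-1)$. Then take any tower $K\subset X$ of height $L>n_*$, and let $W$ be the union of its last $n_*$ floors. Define a Lipschitz map $H:W\to Y$ floor by floor:
\begin{itemize}
\item for each $1\le i\le N'$ use one floor, on which $H(x)=E'F_i\,p(x)$ if $p(x)\in U_i$, and $H(x)=0^\infty$ otherwise;
\item for each $1\le j<L'$ use $N$ floors, on which $H=\sigma^jE'p$.
\end{itemize}
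Let $W_0=H^{-1}(K_0'\cup K_1')$, $V'=V\cup K'_2\cup\dots\cup K'_{L'-1}$, and
\[
S_*=\{(x,H(x)):x\in W_0\}\ \cup\ \big((K\setminus W_0)\times V'\big).
\]
Note that $S_*$ contains the graph of $H$.

\begin{proposition}\label{real}
I) The measure $H_*(\mu|_W)$ is $\sigma$-invariant. It equals
\[
\frac NL\sum_{j=0}^{L'-1}(\sigma^jE')_*\lambda
\]
plus a multiple of $\delta_{0^\infty}$.

II) There is $C>0$ such that for every $h\in\Lip(K)$ there is a dual function $u$ with $\|u\|\le C\|h\|$ and $u(x,y)=h(x)$ on $S_*$.
\end{proposition}

\begin{proof}
I) The floor $K_0'$ receives $\frac NLE'_*\mathcal L^*\lambda=\frac NLE'_*\lambda$. Each other floor $K'_j$ receives $N$ copies of $\frac1L(\sigma^jE')_*\lambda$. The remaining mass goes to $0^\infty$.

II) For a function $h$ on $K$ write $\hat h=\sum_{j<L}h\circ\sigma^j\circ E$, which is a function on $\Omega$. Put $a=\frac1L\int\hat h\,d\lambda$ and $G=\hat h-La$. By Definition \ref{pres} and the open mapping theorem, there is $g\in\Lip(\Omega)$ with
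\[
N(\mathcal Lg-g)=G,\qquad\|g\|\le \mathrm{const}\cdot\|h\| .
\]
The points of $E'(\Omega)$ have the same first symbol, so $\sigma E'$ is bi-Lipschitz. Let $\psi=g\circ(\sigma E')^{-1}$ on $K'_1$ and $\psi=0$ on the rest of $K'\cup V$, and extend $\psi$ to $\Sigma$. Then, for $z\in\Omega$,
\[
D\psi(E'z)=g(z),\qquad D\psi(\sigma E'z)=-g(z),\qquad D\psi=0\ \text{ on }V'.
\]
Let $h_0=(D\psi)\circ H$ on $W_0$ and $h_0=0$ on $K\setminus W_0$. Thus $D\psi(y)=h_0(x)$ on $S_*$. From the definition of $H$ and $p\,\sigma^jE=\sigma^L$ we get
\[
\hat h_0=N(\mathcal Lg-g)\circ\sigma^L=G\circ\sigma^L .
\]
Therefore $h_1=h-a-h_0$ satisfies $\hat h_1=G-G\circ\sigma^L$. For $x\in K_j$ define
\[
\varphi(x)=-G(p(x))-\sum_{i=0}^{L-j-1}h_1(\sigma^ix),
\]
and extend $\varphi$ to $\Sigma$. If $j<L-1$, then $p(\sigma x)=p(x)$, so $D\varphi(x)=h_1(x)$. If $j=L-1$ and $z=p(x)$, then $\sigma x=Ez$ and $\varphi(\sigma x)=-G(\sigma^Lz)-\hat h_1(z)=-G(z)$. So again $D\varphi(x)=h_1(x)$. Hence $a+D\varphi(x)+D\psi(y)=h(x)$ on $S_*$. At every step the norms are bounded by a constant times $\|h\|$.
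\end{proof}

\section{The case of one prescribed marginal}\label{univ}

A presentation has rational coefficients, whereas the masses that $\nu$ gives to cylinders are arbitrary real numbers. We get around this by adding to $\nu$ a small invariant measure. It is chosen so that the rounding error in the mass of each cylinder $[w]$ is recorded in the mass of a longer cylinder $[\mathtt aw]$, as the remainder is in a digit expansion.

\begin{lemma}\label{round}
Let $B$ be an alphabet with $k\ge2$ letters, $\mathtt a\in B$ and $M=2k$. Let $\nu$ be a shift invariant probability on $B^\N$, and $\delta,\rho\in(0,1)$. There are an integer $n_0\ge0$ and a shift invariant probability $\gamma$ such that $\xi=(1-\delta)\nu+\delta\gamma$ satisfies
\begin{equation}\label{lattice}
\Lambda[w]:=\xi[w]-\rho\,\xi[\mathtt aw]\ \in\ M^{-|w|-n_0}\,\mathbb Z
\end{equation}
for every word $w$ over $B$, including the empty word.
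\end{lemma}

\begin{proof}
Put $\eta_n=M^{-n-n_0}/(\rho\delta)$. Since $3k/(2M)=3/4$, we can choose $n_0$ so that
\begin{equation}\label{small}
\sum_{n\ge0}k\,\eta_n\,(3k/2)^n\le\frac1{3k}.
\end{equation}
Fix a letter $\mathtt b\ne\mathtt a$. We choose numbers $e(w)$ with $|e(w)|\le\frac1{3k}$ by induction on $|w|$, and set $\gamma[\emptyset]=1$ and
\[
\gamma[\mathtt aw]=\big(\tfrac1k+e(w)\big)\gamma[w],\qquad
\gamma[\mathtt bw]=\big(\tfrac1k-e(w)\big)\gamma[w],\qquad
\gamma[iw]=\tfrac1k\gamma[w]
\]
for $i\in B\setminus\{\mathtt a,\mathtt b\}$. In particular $\sum_{i\in B}\gamma[iw]=\gamma[w]$ and $\gamma[w]\ge(3k/2)^{-|w|}$.

First choose $e(\emptyset)\in[0,\eta_0)$ so that (\ref{lattice}) holds for the empty word. Now let $n\ge1$ and $|w|=n-1$. Assume that $e$ is defined on all words of length less than $n$, that (\ref{lattice}) holds for $w$, and that $\sum_{j\in B}\gamma[wj]=\gamma[w]$ (which is true for $n=1$). We take
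\[
e(wj)=e(w)+\frac{r_j}{\gamma[wj]},\qquad\text{where }\ \sum_{j\in B}r_j=0 .
\]
Any such choice gives $\sum_j\gamma[iwj]=\gamma[iw]$ for all $i\in B$, which is the identity needed at the next step. It also gives $\sum_j\Lambda[wj]=\Lambda[w]\in M^{-n-n_0}\mathbb Z$.

The number $\Lambda[wj]$ is an affine function of $r_j$ with slope $-\rho\delta$. For all letters $j$ but one, choose $r_j\in[0,\eta_n)$ so that $\Lambda[wj]\in M^{-n-n_0}\mathbb Z$. By the last sum, (\ref{lattice}) then holds for the remaining letter as well. All $|r_j|$ are at most $k\eta_n$, so $|e(wj)-e(w)|\le k\eta_n(3k/2)^n$. By (\ref{small}), $|e(wj)|\le\frac1{3k}$, and the induction continues.

The numbers $\gamma[w]$ are positive and consistent under adding a letter on either side. So they define an invariant probability.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{B}}]
Some cylinder, of length $n_1$ say, has $\nu$-measure zero. If $\ell$ is a multiple of $n_1$, then at most $(d^{n_1}-1)^{\ell/n_1}$ words of length $\ell$ have positive measure. So for large $\ell$ these words lie in a set $B\subset\{0,\dots,d-1\}^\ell$ with $k=|B|\ge2$ and $3k<d^\ell$. Choose another set $B'$ of $M=2k$ words of length $\ell$, disjoint from $B$, and put
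\[
A=B\cup B',\qquad\Omega=B^\N\cup(B')^\N .
\]
Then $\nu$ is a $T$-invariant probability on $B^\N$. Let $m'$ be the uniform Bernoulli probability on $(B')^\N$, and $P$ its averaging operator.

Fix $\mathtt a\in B$ and a small rational $\delta>0$. Choose a rational $\rho\in(0,1)$ such that $g\mapsto\rho\one_{[\mathtt a]}\cdot g\circ T$ has norm less than one on $\Lip(B^\N)$. Let $\xi$, $\Lambda$, $n_0$ be given by Lemma \ref{round}, and put
\[
\lambda=(1-\delta)\xi+\delta m'\ \ge\ (1-\delta)^2\nu .
\]

\textbf{Claim:} $\lambda$ has a rational presentation.

Since $T_*(\xi|_{[\mathtt a]})\le\xi$, the numbers $\Lambda[w]$ are the cylinder masses of the positive measure $\Lambda=\xi-\rho T_*(\xi|_{[\mathtt a]})$, whose total mass is at most one. By (\ref{lattice}) we can choose inductively sets $U_w\subset(B')^\N$ such that $U_w$ is a union of cylinders of $|w|+n_0$ letters, $m'(U_w)=\Lambda[w]$, and the sets $U_{wj}$, $j\in B$, partition $U_w$. Put $U=U_\emptyset$ and define $F:U\to B^\N$ by $F^{-1}[w]=U_w$. The first $n+n_0$ letters of $z$ determine the first $n$ letters of $F(z)$. So $F$ is Lipschitz, and $F_*(m'|_U)=\Lambda$. Define
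\[
\mathcal Lg=
\begin{cases}
\rho\,\one_{[\mathtt a]}\cdot g\circ T&\text{on }B^\N,\\[2pt]
Pg+\frac{1-\delta}{\delta}\,\one_U\cdot g\circ F&\text{on }(B')^\N .
\end{cases}
\]
Then $\mathcal L^*\lambda=(1-\delta)\rho T_*(\xi|_{[\mathtt a]})+\delta m'+(1-\delta)\Lambda=\lambda$. Given $G\in\Lip(\Omega)$, the equation $g-\mathcal Lg=G$ can be solved on $B^\N$ by a Neumann series. Once $g$ is known there, Lemma \ref{P} solves the equation on $(B')^\N$ up to adding a constant to $G$ on this set. So the range of $I-\mathcal L$ has codimension at most one. This proves the claim.

\bigskip

Now apply Section \ref{lin}. The number $n_*$ does not depend on the height $L$ of $K$. We extend $H$ to the $L-n_*$ floors outside $W$. Form as many disjoint groups of $\ell$ such floors as possible. On the floors of each group let $H$ be, respectively, $p,\sigma p,\dots,\sigma^{\ell-1}p$. On the floors left over let $H=0^\infty$.

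Each group contributes to $H_*\mu$ the $\sigma$-invariant measure
\[
\frac1L\sum_{i=0}^{\ell-1}\sigma^i_*\lambda\ \ge\ \frac\ell L(1-\delta)^2\nu .
\]
Together with Proposition \ref{real} I), this shows that $\pi=(\id,H)_*\mu$ is a plan, with $y$-marginal
\[
\nu'\ \ge\ \Big(1-\frac{n_*+\ell}{L}\Big)(1-\delta)^2\,\nu .
\]
This is at least $(1-\varepsilon)\nu$ if we choose first $\delta$ small and then $L$ large.

The new values of $H$ lie in $V$, so the graph $S$ of $H$ is contained in $S_*$. As $H$ is Lipschitz, every Lipschitz function on $S$ is a Lipschitz function of $x$. By Proposition \ref{real} II), $S$ is rigid. By Proposition \ref{criterion}, $\pi$ is stable.
\end{proof}

\section{Generic properties: an open set without stable plans}\label{inst}

To prove Theorem \ref{C} we place inside $S_*$ a classical transport problem with countably many atoms. For every small perturbation of the cost, an optimal plan will contain two infinite chains of atoms, which start at $0^\infty$ and at $1^\infty$ and converge to the same point. This prevents stability.

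The dual potentials are folded at each generation, an idea that goes back to Zadeh's networks \cite{Za}. A perturbation can spoil a fold near its turning points. We therefore use two folds with different turning points, so that one of them always works. Overlapping alternatives are used in a similar way in the blenders of \cite{BD}.

\begin{proof}[\textbf{Proof of Theorem \ref{C}}]
Put $\ell=3$ and $\Theta=\theta^3$, and fix an integer $n\ge2/\Theta$. Let $A$ consist of five words of length $3$, which we name $\mathtt a,\mathtt b,\mathtt s,\mathtt x,\mathtt y$. In this proof $w$ is a finite word in $\mathtt a,\mathtt b$, and $w\wedge w'$ is the longest common prefix of $w$ and $w'$. The indices $i$ and $j$ are integers with $|i|\le n+2$ and $0\le j\le3$.

\bigskip
\textbf{Step 1: the atoms.}
Consider the $T$-orbits of the periodic points
\[
(\mathtt x\,w\,\mathtt s\,\mathtt a^{\,i+n+2})^\infty\qquad\text{and}\qquad(\mathtt y\,w\,\mathtt s\,\mathtt a^{\,j})^\infty ,
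\]
and let $\Omega$ be the closure of their union. These orbits are disjoint. Each of their points is isolated in $\Omega$, because it is determined by any prefix with two occurrences of $\mathtt x$ or of $\mathtt y$.

Let $R\ge4(2n+5)$ be an integer. Give weight $2R^{1-|w|}$ to each point of an orbit of the first kind, and weight $R^{-|w|}$ to each point of an orbit of the second kind. The total weight is finite. Normalizing, we get a $T$-invariant probability $\lambda$.

For $e\in\{\mathtt a,\mathtt b\}$ let $F_e:\Omega\to\Omega$ be the Lipschitz map which replaces every letter $\mathtt s$ by $e\,\mathtt s$. It sends an orbit with word $w$ injectively into the corresponding orbit with word $we$. It misses only the point beginning with $\mathtt s$, and that point is the image under $TF_e$ of the point of the first orbit beginning with $\mathtt s$.

Let $O$ be the finite union of the orbits with $w$ empty, and let $z_*\in O$ lie on an orbit of the second kind. Define
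\[
\mathcal Lg=\one_{\{z_*\}}\sum_{z\in O}\frac{\lambda\{z\}}{\lambda\{z_*\}}\,g(z)
+\frac1R\sum_{e\in\{\mathtt a,\mathtt b\}}\big(g\circ F_e+\one_{[\mathtt s]}\cdot g\circ T\circ F_e\big).
\]
The adjoint of the first term sends $\lambda$ to $\lambda|_O$, and the adjoint of the second sends $\lambda$ to $\lambda|_{\Omega\setminus O}$. So $\mathcal L^*\lambda=\lambda$. The first term has rank one and integer coefficients. We fix $R$ so large that the second has norm less than one. Then $I-\mathcal L$ is a rank one perturbation of an invertible operator. Hence $\mathcal L$ is a rational presentation of $\lambda$ with denominator $N=R$.

Take $K,K',\mu,W,H,S_*$ as in Section \ref{lin}, and define the \emph{nodes}
\[
x_{w,i}=E\big((\mathtt x\,w\,\mathtt s\,\mathtt a^{\,i+n+2})^\infty\big),\qquad
y_{w,j}=\sigma^2E'\big((\mathtt y\,w\,\mathtt s\,\mathtt a^{\,j})^\infty\big).
\]
The closure of the $x$-nodes is $X_1=E(\Omega\cap[\mathtt x])$, a clopen subset of $K_0\subset K\setminus W$. The closure of the $y$-nodes is $Y_1=\sigma^2E'(\Omega\cap[\mathtt y])$, a clopen subset of $K'_2$. By Proposition \ref{real} I), there is $\kappa>0$ with
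\begin{equation}\label{mass}
\mu|_{X_1}=\sum_{w,i}2\kappa R^{-|w|}\,\delta_{x_{w,i}},\qquad
H_*(\mu|_W)\big|_{Y_1}=\sum_{w,j}\kappa R^{-|w|}\,\delta_{y_{w,j}} .
\end{equation}
We call these coefficients the masses of the nodes. As $E$ and $\sigma^2E'$ are bi-Lipschitz, the distance between two distinct nodes on the same side, with words $w$ and $w'$, is comparable to $\Theta^{|w\wedge w'|}$.

\bigskip
\textbf{Step 2: the cost.}
To each $w$ we attach two \emph{inputs} $(y_w^+,y_w^-)$. The inputs of the empty word are $(0^\infty,1^\infty)$. Those of $w\mathtt a$ are $(y_{w,0},y_{w,2})$, and those of $w\mathtt b$ are $(y_{w,1},y_{w,3})$. Put $\eta_w=\Theta^{|w|}/n$. The \emph{edges} with word $w$, and their costs, are given by
\[
c_1(x_{w,i},y_w^\pm)=\pm\, i\,\eta_w,\qquad\quad
c_1(x_{w,i},y_{w,j})=0\quad\text{for }i\equiv j\!\!\pmod 4 .
\]
The edges with word $w$ form a set of diameter $O(\Theta^{|w|})$, on which $|c_1|\le2\Theta^{|w|}$. Two distinct edges with words $w,w'$ are at distance at least a constant times $\Theta^{|w\wedge w'|}$. So $c_1$ is Lipschitz on the set of edges, and we extend it to $X\times Y$.

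Define a Lipschitz map $\tilde H:K\setminus X_1\to Y$ by $\tilde H=H$ on $W\setminus H^{-1}(Y_1)$ and $\tilde H=0^\infty$ elsewhere. Let $S$ be the union of the graph of $\tilde H$ and the closure of the set of edges. Then $S\subset S_*$.

For $f\in\Lip(X\times Y)$ put $f_w=f(x_{w,0},y_{w,0})$. Fix $\varepsilon_0\in(0,1)$ so that $\|f\|<\varepsilon_0$ implies
\begin{equation}\label{err}
|f-f_w|\le\eta_w/10\quad\text{on the edges with word $w$, for every }w .
\end{equation}
From now on $\|f\|<\varepsilon_0$ and $c'=c_1+f$. The constants below do not depend on $f$.

\bigskip
\textbf{Step 3: the potentials.}
Set $\Psi(0^\infty)=\Psi(1^\infty)=0$ and, by induction on $|w|$,
\begin{align}
\Phi(x_{w,i})&=\min_{\pm}\ \big(c'(x_{w,i},y_w^\pm)-\Psi(y_w^\pm)\big),\label{phi}\\
\Psi(y_{w,j})&=\min_{i\equiv j\ (\mathrm{mod}\ 4)}\big(c'(x_{w,i},y_{w,j})-\Phi(x_{w,i})\big).\label{psi}
\end{align}
For each node select one edge which attains its minimum, and call the other end of this edge the \emph{parent} of the node. Then $\Phi(x)+\Psi(y)\le c'(x,y)$ on all edges, with equality on the selected ones.

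Write $\Psi(y_w^\pm)=b_w\pm t_w\eta_w$. By (\ref{err}):
\begin{itemize}
\item[(a)] the terms in (\ref{phi}) are within $0.1\,\eta_w$ of $f_w-b_w\pm(i-t_w)\eta_w$;
\item[(b)] the terms in (\ref{psi}) are within $0.2\,\eta_w$ of $b_w+|i-t_w|\,\eta_w$.
\end{itemize}

\textbf{Claim 1:} $|t_w|\le n$ for all $w$. Moreover, $\Phi$ and $\Psi$ extend to Lipschitz functions on $X_1$ and $Y_1$, with norms bounded independently of $f$.

For the empty word $t_w=b_w=0$. Suppose $|t_w|\le n$. Each class modulo $4$ then contains an index $i$ with $|i-t_w|\le2$. By (b),
\[
-0.2\,\eta_w\le\Psi(y_{w,j})-b_w\le2.2\,\eta_w .
\]
For $w'=w\mathtt a$ or $w\mathtt b$ this gives $|t_{w'}|\le1.2/\Theta\le n$ and $|b_{w'}-b_w|\le2.2\,\eta_w$. The first assertion follows by induction. Summing a geometric series, $|b_w-b_{w'}|=O(\Theta^{|w\wedge w'|})$ for any two words, and the same bound holds for $|f_w-f_{w'}|$. Finally,
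\[
\Phi(x_{w,i})=f_w-b_w+O(\Theta^{|w|}),\qquad\Psi(y_{w,j})=b_w+O(\Theta^{|w|}).
\]
The estimate of distances in Step 1 gives the second assertion.

\bigskip
\textbf{Claim 2:} There are words $w$ of every length whose two inputs are joined by chains of selected edges, one to $0^\infty$ and the other to $1^\infty$.

The empty word has this property. Suppose that $w$ has it. Choose an integer $i$ with $i+\frac12\le t_w\le i+\frac32$. By Claim 1, both $i$ and $i+2$ are admissible indices. Each is at distance at most $\frac32$ from $t_w$, while the other members of its class modulo $4$ are at distance at least $\frac52$. By (b), the nodes $y_{w,j}$ with $j\equiv i$ and $j\equiv i+2$ have parents $x_{w,i}$ and $x_{w,i+2}$, respectively. By (a), since $i-t_w\le-\frac12$ and $i+2-t_w\ge\frac12$, these have parents $y_w^+$ and $y_w^-$. The two nodes $y_{w,j}$ in question are the inputs of $w\mathtt a$ if $i$ is even, and of $w\mathtt b$ if $i$ is odd. This proves the claim.

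\bigskip
\textbf{Step 4: an optimal plan.}
An $x$-node has at most one child, of half its mass. A $y$-node has at most $2n+5$ children, each of $2/R$ times its mass. So the children of a node have in total at most half its mass. Let $M_k(z)$ be the total mass of the $k$-th generation of descendants of the node $z$, with $M_0(z)$ its own mass. On the edge from $z$ to its parent we put the mass
\[
q(z)=\sum_{k\ge0}(-1)^kM_k(z)\ \ge\ \tfrac12M_0(z)>0 .
\]
Then $q(z)+\sum q(z')=M_0(z)$, where $z'$ runs over the children of $z$. So the resulting measure on the edges has the marginals in (\ref{mass}), except for additional atoms at $0^\infty$ and $1^\infty$ in $Y$.

Add to this measure $(\id,\tilde H)_*(\mu|_{K\setminus X_1})$, and call the sum $\pi_f$. Its $x$-marginal is $\mu$. Its $y$-marginal differs from $H_*(\mu|_W)$ only by atoms at the two fixed points. Hence $\pi_f\in\Pi$.

Let $\psi_1=-\Psi$ on $Y_1$ and $\psi_1=0$ on $(K'\cup V)\setminus Y_1$, and extend $\psi_1$ to $\Sigma$. Then $D\psi_1=\Psi$ on $Y_1\cup\{0^\infty,1^\infty\}$. Apply Proposition \ref{real} II) to
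\[
h(x)=\begin{cases}\Phi(x),&x\in X_1,\\
c'(x,\tilde H(x))-D\psi_1(\tilde H(x)),&x\in K\setminus X_1,\end{cases}
\]
and add $D\psi_1(y)$ to the result. We obtain a dual function $u_f$ which equals $c'$ on the graph of $\tilde H$ and equals $\Phi(x)+\Psi(y)$ on the edges. By Claim 1, $\lip(u_f-c')\le C_1$ for a constant $C_1$ independent of $f$. Define
\[
c_0=c_1+C_1\dist(\cdot,S),\qquad\mathcal U=\{c_0+f:\ \|f\|<\varepsilon_0\}.
\]
Since $u_f\le c'$ on $S$, we have $u_f\le c_0+f$ everywhere, with equality $\pi_f$-almost everywhere. Therefore $\pi_f$ is optimal for $c_0+f$, and every optimal plan for this cost is carried by $\{u_f=c_0+f\}$.

\bigskip
\textbf{Step 5: strict concavity.}
Let $Z=[1^{L'}]$. This cylinder contains $1^\infty$ and misses $K'\cup\{0^\infty\}$. Suppose that $f$ and $\bar f=f+s\one_Z$ have norm less than $\varepsilon_0$, and that $\pi_f$ is optimal also for $c_0+\bar f$. We show that $s=0$.

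Use bars for the objects constructed from $\bar f$. Every edge $(x,y)$ selected for $f$ is an atom of $\pi_f$, so $u_{\bar f}=c_0+\bar f$ at that edge. Subtracting the same identity for $f$,
\[
(\bar\Phi-\Phi)(x)+(\bar\Psi-\Psi)(y)=s\,\one_Z(y).
\]
Both $\Psi$ and $\bar\Psi$ vanish at the two fixed points. It follows that $\bar\Psi-\Psi=0$ on the $y$-nodes descending from $0^\infty$, and $\bar\Psi-\Psi=-s$ on those descending from $1^\infty$. For a nonempty word $w$ as in Claim 2, Claim 1 gives
\[
|s|=2\,|\bar t_w-t_w|\,\eta_w\le4\,\Theta^{|w|}.
\]
Letting $|w|\to\infty$ we get $s=0$.

Now let $c\in\mathcal U$. The function $s\mapsto\alpha(c+s\one_Z)$ is concave, being a minimum of affine functions. Suppose it were affine on an open interval of parameters with costs in $\mathcal U$. A plan optimal at one point of the interval would then be optimal at all of them, and we have just excluded this for the plans $\pi_f$. So the function is strictly concave. If $\pi$ is optimal for the parameter $s$, then $\pi(X\times Z)$ is the slope of a supporting line at $s$. By strict concavity these slopes are distinct for distinct parameters, and so are the $y$-marginals.
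\end{proof}

\begin{remark}
All the plans $\pi_f$ have the same $x$-marginal $\mu$. So for this $\mu$, Theorem \ref{C} also holds in the first class of problems of \cite{LM}, where the $x$-marginal is fixed and only the $y$-marginal ranges over invariant probabilities.
\end{remark}

\end{document}
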